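# Exclusion principle for singular modes in deep Boltzmann machines with Gaussian singular vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trained deep Boltzmann machine (DBM) can be modeled by weight matrices that consist of a few singular modes and noise. We ask how many modes can be macroscopically present in one sample when the singular vectors are Gaussian and distinct modes are independent. For generic singular values, we prove that this number is at most the number $L$ of hidden layers. The bound holds for any bounded units, and for any biases and noise independent of the singular vectors.

For Ising units with Gaussian noise and no bias, we reduce the equilibrium problem to a convex program, without assuming replica symmetry. With positive interlayer correlation, the bound is then attained on an open set of singular values at every temperature and noise level. Having two or more modes requires that no mode lead in every layer, or that the correlation depend on the mode. For identical Ising layers without interlayer correlation, we also prove that the layer combination phase never occurs for odd $L\ge3$, and that any noise destroys it at large depth.

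## I. Introduction

Deep Boltzmann machines (DBMs) [1] are layered generalizations of restricted Boltzmann machines (RBMs). Numerical experiments indicate that, after training, both are governed by a few singular modes of their weight matrices, and that a good generator has finite overlaps with several modes at once [2,3]. This regime is called the composition phase.

Decelle, Fissore and Furtlehner [2] modeled a trained RBM by a random matrix of finite rank plus noise. Under replica symmetry (RS), they showed that Gaussian singular vectors with distinct singular values allow only one mode to condense. Ichikawa and Hukushima [3] extended the model to DBMs by correlating the singular vectors of adjacent layers. Their RS analysis of three layers again found no composition phase for Gaussian vectors, and they obtained one by passing to a Laplace distribution. They also introduced the layer combination phase, in which every weight matrix carries a finite overlap. For three layers they found it even without interlayer correlation.

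These results leave open whether depth alone can produce composition, and how many modes a given depth can support. The model of Ref. [3] gives the modes the same ranking in every layer and the same interlayer correlation. In the trained machine reported there, however, the correlation varies with the mode and also links singular vectors of different rank. We therefore keep the vectors Gaussian and drop these two restrictions. We obtain the following results.

1. For singular values outside an algebraic hypersurface, a DBM with $L$ hidden layers has at most $L$ active modes (Theorem 1). The units need only be bounded, and the biases and noise need only be independent of the singular vectors.
2. For Ising units with Gaussian noise, no bias and positive interlayer correlation, any $k$ linearly independent positive energy profiles across the layers are realized by $k$ stably coexisting modes (Theorem 3). Thus each hidden layer raises the generic maximum by exactly one.
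3. For identical Ising layers without interlayer correlation, the layer combination phase is absent for every odd $L\ge3$. With noise it is absent for all large $L$ (Theorem 4). We find the critical depth asymptotically for weak noise (Theorem 5).

Earlier rigorous work on DBMs includes annealed and RS bounds [4] and the solution on the Nishimori line [5]. Chen, Issa and Mourrat [6] recently identified the free energy of non-convex multi-species Ising spin glasses, and Boursier and Mourrat [7] added external fields. Chen and Issa [8] obtained large deviation principles for Mattis overlaps in convex models, and in non-convex models at high temperature. We use the formula of Ref. [6] and the large deviation route of Ref. [8]. Such formulas do not by themselves say which overlaps are nonzero, and that is the question treated here.

Several other ideas have precedents. The case $L=1$ of our bound is the RS observation of Ref. [2]. Rotational symmetry of Gaussian patterns was exploited for the Hopfield model in Ref. [9]. Our counting argument parallels the Gibbs phase rule and competitive exclusion in ecology [10]. Convexity in squared variables is familiar from quadratic programming [11].

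Section II defines the model, and Sect. III proves the upper bound. Section IV derives the convex program. Sections V and VI apply it to the composition and layer combination phases, and Sect. VII concludes. An appendix contains the estimates on the Parisi equation.

## II. Model of DBM after Learning

### A. Weight parameters and overlaps

Layer $l=0,\dots,L$ has $N_l$ units $s^{(l)}$, where $N_l/N\to\kappa_l\in(0,\infty)$. Layer $0$ is visible. The weight matrices are

$$
W^{(l)}=\sum_{\alpha=1}^K w_{l\alpha}\,u^{(l)}_\alpha (v^{(l)}_\alpha)^{\top}+r^{(l)},\qquad l=1,\dots,L,
$$

with $K$ fixed and $w_{l\alpha}>0$. The singular values need not be ordered in $\alpha$.

The vectors living on layer $l$ are the $v^{(l)}_\alpha$ (if $l\ge1$) and the $u^{(l+1)}_\alpha$ (if $l<L$). We collect them as the columns of a matrix $X_l$. The $X_l$ are independent, with independent rows of law $\mathcal N(0,C_l/N_l)$. The matrix $C_l$ has unit diagonal, the entry $\rho_\alpha\in[0,1)$ between $v^{(l)}_\alpha$ and $u^{(l+1)}_\alpha$, and zeros elsewhere.

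The overlaps of layer $l$ form the vector $m_l=X_l^\top s^{(l)}/\sqrt N$, with components

$$
b_{l\alpha}=\frac{v^{(l)}_\alpha\cdot s^{(l)}}{\sqrt N},\qquad a_{l+1,\alpha}=\frac{u^{(l+1)}_\alpha\cdot s^{(l)}}{\sqrt N}.
$$

For $m=(m_0,\dots,m_L)\in\mathbb R^{2KL}$ and $\beta=1/T>0$, put

$$
e_{l\alpha}=\beta w_{l\alpha}a_{l\alpha}b_{l\alpha},\qquad Q(m)=\sum_{l,\alpha}e_{l\alpha},\qquad R_l(m)=m_l^\top C_l^{-1}m_l .
$$

The Gibbs measure is

$$
Z_N^{-1}e^{NQ(m(s))}\mu_N(ds), \tag{1}
$$

where the *background* $\mu_N$ contains everything except the singular modes. By the *Ising DBM* we mean the case $s^{(l)}\in\{\pm1\}^{N_l}$ with

$$
\mu_N(s)=2^{-\sum_lN_l}\exp\Big(\beta\sum_l (s^{(l-1)})^\top r^{(l)}s^{(l)}\Big).
$$

Here the $r^{(l)}_{ij}\sim\mathcal N(0,\sigma_l^2/\sqrt{N_{l-1}N_l})$ are independent of each other and of the $X_l$, as in Ref. [3].

### B. Definition of phases

Mode $\alpha$ is *active* at $m$ if one of its overlaps is nonzero. Its *profile* is $e_\alpha=(e_{l\alpha})_{l=1}^L$. We write $E_l=\sum_\alpha e_{l\alpha}$, with $E_0=E_{L+1}=0$.

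Following Ref. [3], a state is *ferromagnetic* if $m\ne0$. It is a *layer combination* state if for every $l$ some $e_{l\alpha}$ is nonzero. It is a *composition* state if, in addition, some weight matrix has nonzero overlaps with two modes.

The following quadratic form will appear throughout:

$$
A_y(m)=\frac12\sum_{l=0}^L y_lR_l(m)-Q(m),\qquad y\in(0,\infty)^{L+1}.
$$

It is a direct sum of blocks $A_{y,\alpha}$, one for each mode.

## III. Exclusion Principle for Singular Modes

In this section $\mu_N$ is any nonzero finite measure, possibly random, that is independent of the $X_l$ and supported on $\{|s|^2\le cN\}$ for a constant $c$.

**Theorem 1.** *There is a nonzero polynomial $\Pi$ in the $w_{l\alpha}$, depending only on $L$, $K$ and the $\rho_\alpha$, with the following property. Suppose $\Pi(w)\ne0$, and take any $\beta$, any $\kappa_l$, any background as above and any $\varepsilon>0$. Then, almost surely, the probability under (1) that more than $L$ modes have an overlap of absolute value at least $\varepsilon$ is exponentially small in $N$.*

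*Proof.* Almost surely, for large $N$, all the $m(s)$ lie in a fixed compact set $\mathcal K=\{\max_lR_l\le c'\}$. Call $m\in\mathcal K$ *negligible* if some neighborhood of it almost surely has exponentially small Gibbs probability. By compactness, it suffices to show that a non-negligible $m$ has at most $L$ active modes.

*Step 1: if $m_l\neq0$, then $m_j\ne0$ for some neighbor $j$ of $l$.* Suppose not, and let

$$
\Omega=\{s:|m_j(s)-m_j|<\delta\text{ for all }j\ne l\}.
$$

This set does not depend on $X_l$, and on it $Q(m(s))=Q(m)+O(\delta)$. For fixed $s$, the vector $m_l(s)$ is a centered Gaussian with covariance $O(1/N)$. Markov's inequality and the Borel–Cantelli lemma give, for large $N$,

$$
\mu_N\big(\Omega\cap\{|m_l(s)|>|m_l|/2\}\big)\le e^{-c''N}\mu_N(\Omega),
$$

with $c''>0$ independent of $\delta$. Taking $\delta$ small shows that $m$ is negligible.

*Step 2: $m$ maximizes $Q$ among the points with the same $R_0,\dots,R_L$.* For Lipschitz $g$, let $f_N(g)=N^{-1}\log\int e^{Ng(m(s))}d\mu_N$. This is an $O(N^{-1/2})$-Lipschitz function of the standard Gaussian variables defining the $X_l$. Given $\mu_N$, it therefore concentrates exponentially around its mean.

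Let $O=(O_l)$ satisfy $O_lC_lO_l^\top=C_l$. The processes $(Om(s))_s$ and $(m(s))_s$ have the same law, and $O$ preserves $\mathcal K$. Taking $g=Q$ on $\mathcal K$, we obtain $f_N(Q\circ O)-f_N(Q)\to0$ almost surely. If $Q\circ O>Q+2\delta$ on a neighborhood $U$ of $m$, then eventually

$$
\int_{m(s)\in U}e^{NQ}d\mu_N\le e^{-2\delta N}\int e^{NQ\circ O}d\mu_N\le e^{-\delta N}Z_N .
$$

Hence $Q(Om)\le Q(m)$ for all such $O$. These maps act transitively on the points with given $R_0,\dots,R_L$.

*Step 3: Lagrange multipliers.* Let $J$ be a maximal interval of layers with $m_l\ne0$. By Step 1, $n=|J|-1\ge1$. By Step 2, there are $y_l\ge0$ with

$$
\nabla_lQ(m)=y_lC_l^{-1}m_l,\qquad l\in J. \tag{2}
$$

In fact $y_l>0$. Otherwise $\nabla_lQ(m)=0$, and replacing $m_l$ by any point $\xi$ of its ellipsoid gives another maximizer. Take a neighbor $j\in J$ of $l$, and let $g_\xi$ be the gradient in $m_j$ of the energy coupling $m_j$ to $\xi$. Subtracting the Lagrange conditions at $j$ for $\xi$ and $-\xi$ shows that $g_\xi$ is a multiple of $C_j^{-1}m_j$. Also $g_\xi\cdot m_j=0$, because $\nabla_lQ(m)=0$ means that the components of $m_j$ coupled to layer $l$ vanish. So $g_\xi=0$ for every $\xi$, which contradicts the positivity of the singular values.

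*Step 4: counting.* Let $\Delta_\alpha(y,w)$ be the determinant of $A_{y,\alpha}$ restricted to the layers in $J$. By (2), it vanishes for every mode with a nonzero overlap in $J$. Rescaling $y$, we may take $\beta=1$.

The substitution $m_l\mapsto\lambda^{(-1)^l}m_l$ preserves $Q$ and has the effect of multiplying $y_l$ by $\lambda^{2(-1)^l}$. We may therefore also take $y_{\min J}=1$, which leaves $n$ free multipliers. For fixed $y>0$, $\Delta_\alpha$ is a polynomial in the singular values of mode $\alpha$ alone. It is not identically zero, since it is positive at $w=0$.

Fix a set $S$ of $n+1$ modes. The pairs $(y,w)$ with $\Delta_\alpha=0$ for all $\alpha\in S$ form a semialgebraic set of dimension at most $n+(KL-n-1)=KL-1$. Its projection to $w$ is therefore contained in the zero set of a nonzero polynomial [12, Sect. 2.8].

Let $\Pi$ be the product of these polynomials over all $J$ and $S$. If $\Pi(w)\ne0$, each interval $J$ carries at most $|J|-1$ modes, and $\sum_J(|J|-1)\le L$. ∎

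## IV. Exact Analysis of Ising DBMs

From now on we consider the Ising DBM. We write $B_l=\beta^2\sigma_l^2\sqrt{\kappa_{l-1}\kappa_l}$ and $B_0=B_{L+1}=0$, and $z$ denotes a standard Gaussian variable.

### A. Noise in Gaussian fields

A *path* is a bounded, nondecreasing, right-continuous function $q:[0,1)\to[0,\infty)$. We write $\bar q=\int q$, $\langle p,q\rangle=\int pq$ and $\operatorname{Cov}(p,q)=\langle p,q\rangle-\bar p\bar q$.

For a step path $q$, let $\zeta(t)$ be the measure of $\{q\le t\}$, and solve the Parisi equation

$$
\Phi_t+\tfrac12(\Phi_{xx}+\zeta\Phi_x^2)=0,\qquad \Phi(\max q,x)=\log\cosh x. \tag{3}
$$

Set $\phi(q)=\Phi(0,0)-\frac12\max q$. This is $-\psi_\circ(q/2)$ in the notation of Ref. [6]. It extends to a concave function of paths that is $\frac12$-Lipschitz in $L^1$ [6, Props. 2.1 and 2.2]. Define

$$
\phi^*(p)=\sup_q\{\phi(q)+\tfrac12\langle p,q\rangle\}\ge0 .
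$$

For $h\in[0,\infty)^{L+1}$, let $P(h)$ be the limit of $N^{-1}\mathbb E\log\sum_s\mu_N(s)e^{g\cdot s}$, where $g$ has independent centered Gaussian entries of variance $h_l/\kappa_l$ on layer $l$. In our normalization, Theorem 1.1 of Ref. [6], applied to constant external paths, states that this limit exists and that

$$
P(h)=\min_{p_0,\dots,p_L}\Big\{D(p)+\frac12\sum_lh_l(1-\bar p_l)\Big\}, \tag{4}
$$

$$
D(p)=\sum_{l=0}^L\kappa_l\phi^*(p_l)+\frac12\sum_{l=1}^LB_l\big(1-\langle p_{l-1},p_l\rangle\big).
$$

The Lipschitz bound gives $\phi^*(p)=\infty$ unless $p\le1$. The minimum is attained because such paths form a compact set in $L^2$ and $\phi^*$ is lower semicontinuous. Jensen's inequality gives

$$
0\le P(h)-\sum_l\kappa_l\,\mathbb E\log\cosh\big(z\sqrt{h_l/\kappa_l}\big)\le\frac12\sum_lB_l . \tag{5}
$$

In particular $P$ is unbounded in each $h_l$, so $\bar p_l<1$ whenever $D(p)<\infty$.

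The next lemma is proved in the Appendix.

**Lemma 1.** *Let $q,q',f$ be paths.*

(i) $\min_p\{\phi^*(p)-\frac12\langle p,q\rangle\}=\phi(q)$.

(ii) $\phi(q\vee q')+\phi(q\wedge q')\ge\phi(q)+\phi(q')$.

(iii) *If $q(0)>0$, then $\chi(q):=1+2\,\partial_\tau\phi(q+\tau)|_{\tau=0}$ exists. If also $q\le q'\le M$, then*
$$\chi(q)-\chi(q')\ge c_M(\bar q'-\bar q),\qquad c_M=e^{-4-6M}.$$

(iv) *For $\varepsilon>0$, $\ \phi(q+\varepsilon f)-\phi(q+\varepsilon\bar f)\ge-\frac\varepsilon2\operatorname{Cov}(q+\varepsilon f,f)$.*

For $x\in\mathbb R^{2KL}$, define $\Lambda(x)=P\big((x_l^\top C_lx_l)_l\big)$.

**Lemma 2.** *The function $\Lambda$ is convex and differentiable, and $P$ is strictly concave. If $p$ is a minimizer in (4), then*

$$
q_l=(h_l+B_lp_{l-1}+B_{l+1}p_{l+1})/\kappa_l\quad\text{maximizes}\quad \phi(\cdot)+\tfrac12\langle p_l,\cdot\rangle. \tag{6}
$$

*If all $h_l>0$, then $P$ is differentiable at $h$, and*

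$$
\chi_l:=2\,\partial_lP(h)=1-\bar p_l=\chi(q_l)\in(0,1). \tag{7}
$$

*Proof.* The function $\Lambda$ is the limit of the convex functions $N^{-1}\mathbb E\log\sum_s\mu_N(s)e^{Nx\cdot m(s)}$. By (4), it is touched from above at every point by a quadratic function. Hence it is differentiable, and so is $P$ on $(0,\infty)^{L+1}$.

As a function of $p_l$ alone, the expression in (4) is $\kappa_l[\phi^*(p_l)-\frac12\langle p_l,q_l\rangle]$ plus a constant. Lemma 1(i) therefore gives (6).

Suppose that $P$ is affine on a nontrivial segment. A minimizer at the midpoint is then a minimizer along the whole segment. By (6), $\tau\mapsto\phi(q+\tau)$ is affine on an interval for some path $q$, which contradicts Lemma 1(iii). So $P$, which is concave by (4), is strictly concave.

The equalities in (7) follow by differentiating (4) in $h_l$ and (6) along constants. We have seen that $\bar p_l<1$. Strict concavity and $\partial_lP\le\frac12$ give $\chi_l<1$. ∎

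### B. Free energy and equilibrium states

Let $I$ be the Legendre transform of $\Lambda$. By (5), it is finite near $0$, and $I(m)<\infty$ implies $R_l(m)\le\kappa_l$.

By Gaussian concentration and convexity, $N^{-1}\log\sum_s\mu_N(s)e^{Nx\cdot m(s)}$ converges almost surely to $\Lambda(x)$ for all $x$. Since $\Lambda$ is differentiable, the Gärtner–Ellis theorem and Varadhan's lemma [13] apply, as in Ref. [8]. Almost surely,

$$
\frac1N\log Z_N\to F=\max_m\{Q(m)-I(m)\}, \tag{8}
$$

and under (1) the overlaps satisfy a large deviation principle with rate $F-Q+I$. We call the maximizers in (8) *equilibrium states* and denote their set by $\mathcal M$. The phases of Sect. II B refer to these states.

Define

$$
G(y)=\max_{h\ge0}\Big\{P(h)-\sum_l\frac{h_l}{2y_l}\Big\}.
$$

By (5) and Lemma 2, there is a unique maximizer $h(y)$. Substituting $\Lambda(x)=\sup_m\{x\cdot m-I(m)\}$ gives

$$
G(y)=\sup_m\Big\{\frac12\sum_ly_lR_l(m)-I(m)\Big\}, \tag{9}
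$$

so $G$ is convex and nondecreasing. Moreover $G\ge P(0)$, and $G(y)\to\infty$ when any $y_l\to\infty$.

Call $y\in[1,\infty)^{L+1}$ *admissible* if $A_y$ is positive semidefinite. The admissible set is convex.

**Theorem 2.** *For every Ising DBM, $F=\min\{G(y):y\text{ admissible}\}$. For admissible $y$, let $\mathcal M(y)$ be the set of $m\in\ker A_y$ such that*

$$
E_l+E_{l+1}=h_l(y)/y_l,\qquad l=0,\dots,L. \tag{10}
$$

*Then $y$ is a minimizer if and only if $\mathcal M(y)\neq\emptyset$, and in that case $\mathcal M=\mathcal M(y)$.*

*Proof.* Given $m$ and $y$, put $x_l=y_lC_l^{-1}m_l$. Then $x_l^\top C_lx_l=y_l^2R_l(m)$, and

$$
-I(m)\le\Lambda(x)-x\cdot m\le G(y)-\frac12\sum_ly_lR_l(m). \tag{11}
$$

The second inequality is an equality exactly when $y_l^2R_l(m)=h_l(y)$ for all $l$. In that case $x$ maximizes $\Lambda(x')-\sum_l x_l'^\top C_lx'_l/(2y_l)$. Hence $\nabla\Lambda(x)=m$, and the first inequality is an equality too.

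For admissible $y$ we obtain

$$
Q(m)-I(m)\le G(y)-A_y(m)\le G(y).
$$

On $\ker A_y$, multiplying $\nabla_lA_y=0$ by $m_l$ gives $y_lR_l=E_l+E_{l+1}$. So equality holds throughout exactly when $m\in\mathcal M(y)$. It remains to find an admissible $y$ with $G(y)\le F$.

Inserting (4) into the definition of $I$ gives

$$
-I(m)=\inf_p\Big\{D(p)-\sum_l\frac{R_l(m)}{2(1-\bar p_l)}\Big\},
$$

where $p$ ranges over $\{D<\infty\}$. Also $G(y)\le D(p)$ when $y_l=1/(1-\bar p_l)$. Together with (11), this yields

$$
F=\max_m\ \inf_{y\ge1}\{G(y)-A_y(m)\}.
$$

All off-diagonal coefficients of $A_y$ are nonpositive. Thus $A_y(|m|)\le A_y(m)$, and we may write $m=\sqrt t$ componentwise, with $t\in[0,n]^{2KL}$ and $n$ large. Since $\sqrt{t_it_j}$ is concave, $G(y)-A_y(\sqrt t)$ is concave in $t$. It is convex in $y$ by (9). The minimax theorem gives

$$
F=\min_{y\ge1}\{G(y)+n\,\delta(y)\},\qquad\delta(y)=\max_{t\in[0,1]^{2KL}}\{-A_y(\sqrt t)\}\ge0 .
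$$

The minimizers $y^n$ satisfy $G(y^n)\le F$, so they are bounded, and $\delta(y^n)\le(F-P(0))/n$. Any limit point is admissible and has $G\le F$. ∎

Equation (10) determines $E=(E_1,\dots,E_L)$, so all equilibrium states share the same $E$.

## V. Properties of Composition Phase

In this section all $\rho_\alpha>0$. In the order $a_{1\alpha},b_{1\alpha},a_{2\alpha},\dots,b_{L\alpha}$, the block $A_{y,\alpha}$ is tridiagonal, with strictly negative entries next to the diagonal. The Perron–Frobenius theorem has two consequences:

- If the block is positive semidefinite, its kernel is trivial or is spanned by a strictly positive vector $n_\alpha$.
- If the block annihilates a strictly positive vector, it is positive semidefinite.

Let $y$ be a minimizer in Theorem 2, and let $e(n_\alpha)$ be the profile of $n_\alpha$. With sums over the blocks that have a kernel,

$$
\mathcal M=\Big\{\sum_\alpha\pm\sqrt{t_\alpha}\,n_\alpha:\ t_\alpha\ge0,\ \sum_\alpha t_\alpha\,e(n_\alpha)=E\Big\}. \tag{12}
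$$

Thus an active mode has nonzero overlaps in every layer. If the profiles of the active modes are linearly dependent, the state belongs to a continuum of equilibrium states.

By (8), $F$ is convex in $w$, and $(\beta a_{l\alpha}b_{l\alpha})_{l,\alpha}$ is a subgradient for each $m\in\mathcal M$. Wherever $F$ is differentiable, $t$ is therefore unique. So, with the other parameters fixed, for almost every $w$ the set $\mathcal M$ consists of $2^k$ points with $k\le L$.

### A. General number of layers

**Theorem 3.** *Fix $L$, $\beta>0$, $\kappa_l>0$, $\sigma_l\ge0$, $\rho_\alpha\in(0,1)$ and $1\le k\le\min(K,L)$. Let $e_1,\dots,e_k\in(0,\infty)^L$ be linearly independent. Then there are singular values $w^0$ with the following properties.*

(a) *At $w^0$, the equilibrium profiles of modes $1,\dots,k$ are $e_1,\dots,e_k$. Their squared visible overlaps $a_{1\alpha}^2$ are proportional to $e_{1\alpha}$.*

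(b) *For all $w$ in a neighborhood of $w^0$, the set $\mathcal M$ consists of exactly $2^k$ points, related by sign changes of the modes. Modes $1,\dots,k$ have nonzero overlaps in every layer, and no other mode is active.*

*In particular, the bound of Theorem 1 is attained whenever $K\ge L$.*

*Proof.* Let $E=\sum_\alpha e_\alpha$ and $\eta_l=E_l+E_{l+1}>0$. By (5), the function $\frac12\sum_l\eta_l\log h_l-P(h)$ attains its maximum at some $h\in(0,\infty)^{L+1}$. At that point $h_l\chi_l=\eta_l$. Set $y_l=1/\chi_l>1$. Concavity of $P$ gives $h=h(y)$.

For $\alpha\le k$, let $n_\alpha=(a_{l\alpha},b_{l\alpha})_l$ be the unique minimizer, over positive vectors of mode $\alpha$, of the strictly convex function

$$
n\longmapsto\frac12\sum_{l=0}^Ly_lR_l(n)-\sum_{l=1}^Le_{l\alpha}\log(a_{l}b_{l}). \tag{13}
$$

Define $w^0_{l\alpha}=e_{l\alpha}/(\beta a_{l\alpha}b_{l\alpha})$. The critical point equations of (13) then say that $A_{y,\alpha}$ annihilates $n_\alpha$. This block is therefore positive semidefinite, and $e(n_\alpha)=e_\alpha$.

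For $\alpha>k$, choose $w^0_{l\alpha}<1/(2\beta)$. The eigenvalues of $C_l^{-1}$ exceed $\frac12$, so these blocks are positive definite for every $y\ge1$.

Hence $y$ is admissible and $\sum_{\alpha\le k}n_\alpha\in\mathcal M(y)$. By Theorem 2, Eq. (12) and linear independence, $\mathcal M=\{\sum_{\alpha\le k}\pm n_\alpha\}$. The critical point equation on layer $0$ reads $y_0a_{1\alpha}^2=e_{1\alpha}$. This proves (a).

The function $I$ is lower semicontinuous, has bounded domain and does not depend on $w$. For $w$ near $w^0$, every maximizer in (8) is therefore close to one of these $2^k$ points. Its first $k$ modes are active and have linearly independent profiles, while the remaining blocks stay positive definite. So $t$ in (12) is again unique, which proves (b). ∎

The singular values can be made to decrease with $\alpha$ in every layer if $L\ge2$ and $\rho_1<\dots<\rho_k$. Indeed, $\beta w^0_{l\alpha}/\sqrt{y_{l-1}y_l}$ is a continuous function of $e_\alpha$ and $\rho_\alpha$ alone. At $e_\alpha=(1,\dots,1)$ it equals $(1+\rho_\alpha)^{-1/2}$ for $l=1,L$, and $(1+\rho_\alpha)^{-1}$ otherwise. It suffices to choose independent profiles near this vector, and small decreasing singular values for $\alpha>k$.

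### B. Common interlayer correlation

When the modes share one correlation, composition depends on whether their singular values cross between layers.

**Proposition 1.** *Let $\rho_\alpha=\rho\in(0,1)$ for all $\alpha$.*

(a) *If $w_{l1}>w_{l\alpha}$ for all $l$ and all $\alpha\ne1$, then only mode $1$ can be active.*

(b) *If $K=2$ and $w_{l1}-w_{l2}$ takes both signs, then the composition phase occurs at zero noise for suitable $\beta$ and $\kappa_l$.*

(c) *Let $L=K=2$, $\kappa_0=\kappa_2$, $\sigma_1=\sigma_2$ and $w_{11}=w_{22}\ne w_{12}=w_{21}$. At every temperature and noise level, every ferromagnetic equilibrium state is a composition state.*

Part (a) proves, at every depth and without RS, the absence of composition that Ref. [3] observed for three layers.

*Proof.* (a) If $\alpha\ne1$ were active, then $A_{y,1}(n_\alpha)<A_{y,\alpha}(n_\alpha)=0$, contradicting admissibility.

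In (b) and (c), the equilibrium state is unique up to signs. Otherwise, by (12), we could normalize $n_1$ and $n_2$ to have the same profile. Both would minimize the same function (13). This would give $n_1=n_2$, and hence $w_{l1}=w_{l2}$ for all $l$.

(b) Let $\lambda_\alpha(y)$ be the maximum of $2\sum_lw_{l\alpha}a_lb_l\big/\sum_ly_lR_l$ over nonzero vectors of mode $\alpha$. If $y_{l-1}=y_l=1$ and the other $y_j\to\infty$, then $\lambda_\alpha(y)\to w_{l\alpha}$. By continuity, $\lambda_1(y)=\lambda_2(y)$ for some $y$.

Rescale $y$ so that all $y_l>1$, and take $\beta=1/\lambda_1(y)$. Then $y$ is admissible and both blocks have kernels. Put $m=n_1+n_2$ and $h_l=y_l^2R_l(m)$, and choose $\kappa_l$ so that $\mathbb E\operatorname{sech}^2(z\sqrt{h_l/\kappa_l})=1/y_l$. At zero noise, (5) gives $h=h(y)$, so $m\in\mathcal M(y)$.

(c) Reversing the layers and exchanging the modes preserves $Q$ and $I$. By uniqueness, either both modes are active or neither is. ∎

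The ferromagnetic case of (c) occurs whenever $w_{11}$ is large enough, because $I$ is finite near $0$.

## VI. Properties of Layer Combination Phase

We now consider the *homogeneous uncorrelated* Ising DBM, defined by $\kappa_l=1$, $\sigma_l=\sigma$, $\rho_\alpha=0$ and $\max_\alpha w_{l\alpha}=w$ for every $l$. Put $\omega=\beta w$ and $B=\beta^2\sigma^2$.

The form $A_y$ now splits into $2\times2$ blocks, and $y\ge1$ is admissible exactly when $y_{l-1}y_l\ge\omega^2$ for all $l$. In equilibrium $E_l\ge0$, and $E_l>0$ requires $y_{l-1}y_l=\omega^2$. If $E_l=0$, all overlaps with the singular vectors of $W^{(l)}$ vanish.

The layer combination phase is therefore the case where all $E_l>0$. Take any minimizer $y$ and let $h=h(y)$. In this phase $h>0$ and $\chi_l=1/y_l$, so

$$
\chi_{l-1}\chi_l=\omega^{-2},\qquad h_l\chi_l=E_l+E_{l+1}. \tag{14}
$$

In particular $\omega>1$, and $\chi_l$ depends only on the parity of $l$.

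### A. Dependence on the number of layers

The following lemma compares the visible layer with its neighbor. It holds whether or not replica symmetry is broken.

**Lemma 3.** *Let $L\ge2$ and $h\in(0,\infty)^{L+1}$, and suppose $h_1\chi_1>h_0\chi_0$. Then $h_1\ge h_0$, and for any $M\ge h_1+2B$,*

$$
\chi_0-\chi_1\ge c_M\big[h_1-h_0+B(1-\chi_0+\chi_1-\chi_2)\big]\ge0. \tag{15}
$$

*Proof.* We first prove (15) assuming only that $h_1\ge h_0$. The paths in (6) are $q_0=h_0+Bp_1$ and $q_1=h_1+B(p_0+p_2)$. In (6), compare $q_0$ with $q_0\wedge q_1$, and $q_1$ with $q_0\vee q_1$. Adding the two inequalities and using Lemma 1(ii) gives

$$
\langle p_0-p_1,(q_0-q_1)_+\rangle\ge0 .
$$

Wherever $q_0>q_1$, however, we have $p_1>p_0+p_2\ge p_0$. Hence $q_0\le q_1$. Lemma 1(iii) and (7) now give (15), in which the bracket is $\bar q_1-\bar q_0$.

Suppose next that $h_1<h_0$. Let $h'$ be obtained from $h$ by replacing both $h_0$ and $h_1$ by $\sqrt{h_0h_1}$. The first part gives $\chi_0'\ge\chi_1'$ at $h'$. The function $P$ is convex and nondecreasing in $(\sqrt{h_l})_l$, and hence convex in $(\log h_l)_l$. Monotonicity of its gradient in these variables gives

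$$
h_0\chi_0-h_1\chi_1\ge\sqrt{h_0h_1}\,(\chi_0'-\chi_1')\ge0,
$$

contrary to the hypothesis. ∎

**Theorem 4.** *For the homogeneous uncorrelated Ising DBM, the following statements hold at every $\beta,w>0$.*

(a) *If $L=2$, the layer combination phase is the whole ferromagnetic phase.*

(b) *If $L\ge3$ is odd, the layer combination phase does not occur for any $\sigma\ge0$.*

(c) *If $\sigma>0$, there is $L_0(\beta,w,\sigma)$ such that it does not occur for any $L>L_0$.*

*Proof.* The convex program of Theorem 2 is invariant under $l\mapsto L-l$. We choose a symmetric minimizer $y$, and then $h(y)$ is symmetric too. For $L=2$, Eq. (10) gives $E_1=E_2$, which proves (a).

Now let $L\ge3$ and suppose that all $E_l>0$. Then $h_1\chi_1=E_1+E_2>E_1=h_0\chi_0$, so Lemma 3 applies.

If $L$ is odd, symmetry and (14) give $\chi_0=\chi_L=\chi_1=\chi_2$. It follows that $h_1>h_0$, and (15) gives $0\ge c_M(h_1-h_0)>0$. This contradiction proves (b).

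For (c), let $L$ be even and $B>0$. We bound $\delta=\chi_0-\chi_1\ge0$ from both sides.

*Lower bound.* On $\ker A_y$ we have $y_1m_1=\nabla_1Q(m)$. Therefore

$$
h_1=y_1^2R_1\le\omega^2(R_0+R_2)\le2\omega^2,
$$

and we may take $M=2\omega^2+2B$. Since $\chi_2=\chi_0$ and $\chi_1\le1/\omega$, Eq. (15) gives

$$
\delta\ge\frac{c_MB(1-1/\omega)}{1+2c_MB}. \tag{16}
$$

*Upper bound.* For a single path $p\le1$ and scalars $h,y$, define

$$
d(p)=\phi^*(p)+\tfrac B2(1-\|p\|_2^2)\ge0,
$$

$$
P_1(h)=\min_p\{d(p)+\tfrac h2(1-\bar p)\},\qquad G_1(y)=\max_{h\ge0}\{P_1(h)-\tfrac h{2y}\}.
$$

For an RBM with $B_1=2B$, we have $D=d(p_0)+d(p_1)+\frac B2\|p_0-p_1\|_2^2$. So $2P_1(h)$ is the value of (4) for that RBM at $(h,h)$. Consequently $P_1(x^2)$ is convex in $x$, and $G_1$ is convex and nondecreasing, as in (9).

Let $p$ be a minimizer in (4) at $h(y)$. By (7), $F=G(y)=D(p)$. Completing squares gives

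$$
F\ge\sum_{l=0}^Ld(p_l)-\frac B2+\frac B4\sum_{l=1}^L\|p_l-p_{l-1}\|_2^2 .
$$

Here $d(p_l)\ge G_1(y_l)$ and $\|p_l-p_{l-1}\|_2\ge\delta$. Group the first $L$ layers into adjacent pairs, each of which has $(y_{l-1}+y_l)/2\ge\omega$. This gives

$$
F\ge L\,G_1(\omega)-\frac B2+\frac{BL}4\delta^2 .
$$

On the other hand, taking all the $p_l$ equal in (4) shows that $P(h)\le(L+1)P_1\big(\sum_lh_l/(L+1)\big)$ for every $h$. Since $(\omega,\dots,\omega)$ is admissible, $F\le(L+1)G_1(\omega)$. Hence

$$
BL\,\delta^2\le4G_1(\omega)+2B .
$$

Together with (16), this bounds $L$. ∎

Without noise the state in (b) is explicit. Let $\theta(q)=\mathbb E\operatorname{sech}^2(z\sqrt q)$, and for $\omega>1$ define $q_*$ by $\theta(q_*)=1/\omega$. Then $y_l=\omega$ and $h_l=q_*$ solve (10) with

$$
E=\frac{q_*}{\omega}(1,0,1,\dots,0,1).
$$

At the level of overlaps, the machine splits into $(L+1)/2$ separate RBMs.

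### B. Critical depth at weak noise

**Theorem 5.** *Consider the homogeneous uncorrelated Ising DBM with $w>T\ge\sqrt2\,\sigma$ and $L$ even. If $\sigma=0$, it is in the layer combination phase for every such $L$. If $\sigma>0$, this phase requires*

$$
L<L_*:=\frac{2T^2q_*}{\sigma^2(1-T/w)} .
$$

*For fixed $w$, $T$ and $\varepsilon>0$, the phase occurs for all even $L\le(1-\varepsilon)L_*$ once $\sigma$ is small enough.*

*Proof.* We first show that the minimizers in (4) are constant paths when $h>0$ and $2B\le1$. In (6), compare $q_l$ with $q_l+\varepsilon p_l$. Using Lemma 1(iv) and (7), and letting $\varepsilon\to0$, we obtain

$$
\operatorname{Cov}(p_l,p_l)\le\operatorname{Cov}(q_l,p_l)=B\operatorname{Cov}(p_{l-1}+p_{l+1},p_l),
$$

with $p_{-1}=p_{L+1}=0$. The standard deviations $v_l$ of the $p_l$ thus satisfy $\sum_{l=0}^Lv_l^2\le\sum_{l=1}^Lv_{l-1}v_l$, which forces $v=0$. Hence the $q_l$ are constants, $\chi_l=\theta(q_l)$, and

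$$
q_l=h_l+B\sum_{j:\,|j-l|=1}\big(1-\theta(q_j)\big). \tag{17}
$$

Since $-1\le\theta'<0$ and the adjacency matrix of a finite chain has norm less than $2$, the right side is a contraction. So (17) determines $q$ from $h$.

By Theorem 2, the layer combination phase therefore occurs exactly when (14) and (17) have a solution with $\chi_l=\theta(q_l)$ and all $E_l>0$. Let $L=2k$. Write $q,\chi$ for the values on even layers and $q',\chi'$ for those on odd layers, and put

$$
c=B\chi(1-\chi'),\qquad\Delta=\chi'q'-\chi q+2B(\chi-\chi').
$$

Solving (14) successively from layer $0$ gives

$$
E_{2j+1}=\chi q-c-j\Delta\quad(0\le j<k),\qquad E_{2j}=j\Delta-c\quad(1\le j\le k).
$$

The last layer requires $E_L=\chi q-c$. The system thus reduces to

$$
\chi\chi'=\omega^{-2},\qquad k\Delta=\chi q . \tag{18}
$$

All the $E_l$ are then positive exactly when $\Delta>c$, that is, when

$$
kB<\frac q{1-\chi'} . \tag{19}
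$$

The function $q\theta(q)=\mathbb E[z\sqrt q\tanh(z\sqrt q)]$ is strictly increasing. Along the curve $\chi\chi'=\omega^{-2}$, the quantity $\Delta$ therefore decreases in $q$. It is positive at $q=0$ and vanishes at $q=q_*$. So (18) has a unique solution, and $0<q<q_*<q'$. The right side of (19) is less than $q_*/(1-1/\omega)$, which gives $L<L_*$.

From (18) we also have

$$
\chi q\le q_*/\omega\le\chi'q'\le(1+1/k)\chi q .
$$

Hence the right side of (19) is always at least $q_*/(2\omega)$. It tends to $q_*/(1-1/\omega)$ as $k\to\infty$, uniformly in $B$. The convergence gives (19) for $k_\varepsilon\le k\le(1-\varepsilon)L_*/2$, with $k_\varepsilon$ independent of $B$. The lower bound gives (19) for $k<k_\varepsilon$ when $B$ is small, and for all $k$ when $B=0$. ∎

## VII. Conclusion

For Gaussian singular vectors, each active mode imposes one equation on $L$ parameters shared by all the modes. An RBM has one such parameter and generically supports one mode. An Ising DBM with positive interlayer correlation can support $L$ modes, provided they distribute their energy over the layers in linearly independent ways. Depth can thus produce a composition phase without heavy-tailed singular vectors.

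For identical uncorrelated layers, depth has the opposite effect on the layer combination phase. Beyond the RBM, this phase requires an odd total number of layers, and noise limits it to a finite range of depths.

Several questions remain open. We have not treated a singular vector that is correlated with several vectors of the next layer. The $2^k$ states of Theorem 3 have equal Gibbs weights only to exponential order, and their finer weights are not determined here. It would also be useful to know whether training drives a DBM toward linearly independent profiles.

## Appendix: Proof of Lemma 1

Fix a partition of $[0,1)$ into intervals of lengths $\delta_i$, and consider step paths with values $0<q_0<\dots<q_k$. Let $d\xi_t=\zeta(t)\Phi_x(t,\xi_t)\,dt+dW_t$ with $\xi_0=0$, where $W_t$ is a Brownian motion. Let $U(q)$ be the step function with values $U_i=\mathbb E\,\Phi_x(q_i,\xi_{q_i})^2$. We use the facts

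$$
\frac{\partial\phi}{\partial q_i}=-\frac{\delta_iU_i}2,\qquad\frac{\partial^2\phi}{\partial q_i\partial q_j}\ge0\quad(i\ne j). \tag{A1}
$$

The first is Proposition 2.5 of Ref. [6]. The second is established in the proof of Proposition 2.4 there, using Ref. [14].

We also use the standard bounds $|\Phi_x|\le1$ and $0\le\Phi_{xx}\le1$ [15], and the identity $d\Phi_x(t,\xi_t)=\Phi_{xx}\,dW_t$. They imply that $0\le U\le1$, and that both $U(q)$ and $q-U(q)$ are nondecreasing.

(i) Approximate $q$ by such step paths $q^n$ on finer and finer dyadic partitions. Along a subsequence, $U(q^n)$ converges in $L^2$ to a path $p$. Concavity and (A1) give

$$
\phi(q')\le\phi(q)-\tfrac12\langle p,q'-q\rangle
$$

for dyadic step paths $q'$, and then for all paths by continuity. Thus $\phi^*(p)-\frac12\langle p,q\rangle=\phi(q)$. For every other $p$, the inequality $\ge$ holds by definition.

(ii) By continuity it suffices to treat step paths as above. The difference between the two sides is

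$$
\int_0^1\!\!\int_0^1\partial_\lambda\partial_\nu\,\phi\big(q\wedge q'+\lambda(q-q')_++\nu(q'-q)_+\big)\,d\lambda\,d\nu .
$$

The argument of $\phi$ is a convex combination of $q$, $q'$, $q\wedge q'$ and $q\vee q'$, so it is a path. The two directions have disjoint supports, so the integrand is nonnegative by (A1).

(iii) For $\tau\ge0$ we have $\phi(q+\tau)+\tau/2=\mathbb E\,H(z\sqrt\tau)$ with $H$ a $1$-Lipschitz function. For step paths $H=\Phi(0,\cdot)-\frac12\max q$, and in general $H$ is a subsequential limit of such functions. The expression is therefore smooth for $\tau>0$. Applying this to $q-q(0)$ shows that $\chi(q)$ exists.

Derivatives of convergent concave functions converge wherever the limit is differentiable. It thus suffices to prove the inequality for step paths. By (A1), $\partial\chi/\partial q_i=-\delta_i\,\partial_\tau U_i(q+\tau)|_{\tau=0}$. So we must show that this last derivative is at least $c_M$ when $q\le M$.

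Let $V(t,x)=\mathbb E[\Phi_x(q_i,\xi_{q_i})^2\mid\xi_t=x]$. Then $U_i(q+\tau)=\mathbb E\,V(0,z\sqrt\tau)$, and the derivative in question is $\frac12V_{xx}(0,0)$. Write $\mathcal L=\partial_t+\frac12\partial_x^2+\zeta\Phi_x\partial_x$. Differentiating (3) twice gives $\mathcal L\Phi_{xx}=-\zeta\Phi_{xx}^2\le0$, whereas

$$
\mathcal L\,e^{t-x^2/2}\ge\tfrac12(|x|-1)^2e^{t-x^2/2}\ge0 .
$$

At the terminal time, $\Phi_{xx}=\operatorname{sech}^2x\ge e^{-2-x^2/2}$. The maximum principle gives $\Phi_{xx}\ge e^{-2-M}e^{-x^2/2}$. Since $\Phi$ is even in $x$, it follows that $\Phi_x\ge e^{-2-M}xe^{-x^2/2}$ for $x\ge0$.

The function $v=V_x$ solves $\mathcal Lv=-\zeta\Phi_{xx}v$ and vanishes at $x=0$. For $x\ge0$ it satisfies

$$
v(q_i,x)=2\Phi_x\Phi_{xx}\ge2e^{-4-2M}xe^{-x^2}.
$$

So $v\ge0$ and $\mathcal Lv\le0$ on the half-line. There the drift lies in $[0,1]$, and

$$
\mathcal L\big(xe^{4t-x^2}\big)\ge(2x^2-2x+1)\,xe^{4t-x^2}\ge0 .
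$$

A second comparison gives $v(0,x)\ge2e^{-4-6M}xe^{-x^2}$. Hence $\frac12V_{xx}(0,0)\ge c_M$.

(iv) It again suffices to treat step paths. Let $q^\lambda=q+\varepsilon(\lambda f+(1-\lambda)\bar f)$. Nondecreasing functions have nonnegative covariance, so (A1) gives

$$
\partial_\lambda\phi(q^\lambda)=-\tfrac\varepsilon2\operatorname{Cov}(U(q^\lambda),f)\ge-\tfrac\varepsilon2\operatorname{Cov}(q^\lambda,f)\ge-\tfrac\varepsilon2\operatorname{Cov}(q+\varepsilon f,f).
$$

Integrating over $\lambda\in[0,1]$ completes the proof. ∎
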